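# Semilinear Dynamic Programming without Observability: Exact Conditions for Uniqueness, Convergence, and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider infinite horizon dynamic programming problems with nonnegative costs, in which value iteration preserves a finite-dimensional cone of cost functions. For positive semilinear problems, Li and Bertsekas proved that stabilizability and observability guarantee a unique nonnegative linear solution of Bellman's equation and the convergence of value iteration. We keep their semilinear structure and replace these two hypotheses by conditions that are necessary and sufficient. The main tool is a stability test for diagonally penalized system matrices. When the optimal cost is finite, a property that we also characterize, the test decides uniqueness, convergence from all initial vectors, and convergence from a given initial vector. For column switching systems with finitely many controls, these questions are respectively coNP-complete, solvable in polynomial time, and PSPACE-hard. When the policy data form a compact set, we also characterize the existence of a stable optimal policy. The results cover stochastic and Markov jump problems. A convex form of the criterion for global convergence holds on general cones, assuming only closure under value iteration.

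## 1 Introduction

A dynamic programming (DP) problem becomes finite-dimensional when value iteration (VI) preserves a finitely parametrized class of cost functions. Bellman's equation then reduces to an equation $c=G(c)$ for a vector $c$. This equation may have solutions other than the optimal cost, and VI may be attracted by them. The usual remedy is to assume observability, so that no nonzero state can avoid paying a cost.

Li and Bertsekas [LB25] take this route for *positive semilinear* problems. In these problems the preserved functions are $c'x$ with $c\ge0$, and the minimum in VI is attained by policies $\mu$ that have a nonnegative system matrix $A_\mu$ and a linear stage cost $q_\mu'x$. They assume stabilizability, observability, and continuity of $G$. They prove that the optimal cost is given by the only nonnegative solution of $c=G(c)$, that a stable optimal policy exists, and that VI converges from every $c\ge0$ [LB25, Props. 1–3].

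In this paper we determine exactly when these conclusions hold. Let $Z$ be the set of state components whose $n$-stage optimal cost is zero, where $n$ is the dimension. For $i\in Z$, let $\ell_\mu(i)$ be the stage cost of component $i$ under $\mu$, plus its flow into the components outside $Z$. We call the problem *weakly detectable* if

$$\text{for every }M>0,\text{ some policy }\mu\text{ makes }\ A_\mu^Z+M\operatorname{diag}(\ell_\mu)\ \text{ stable,}\tag{1}$$

where $A_\mu^Z$ is the principal submatrix indexed by $Z$. Observability is the case $Z=\emptyset$. For positive semilinear problems, with no assumption of continuity, stabilizability, or observability, we show the following.

- **(a)** The optimal cost is linear whenever it is finite. It is finite if and only if some policy with $\ell_\mu=0$ stabilizes the components outside $Z$ (Props. 1 and 2).
- **(b)** The equation $c=G(c)$ has exactly one nonnegative solution if and only if the optimal cost is finite and the test (1) holds on each subset of $Z$ that some finite-cost policy keeps bounded (Prop. 4). For stabilizable problems this is just (1).
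- **(c)** VI converges to a common limit from all $c\ge0$ if and only if the optimal cost is finite and (1) holds. Stabilizability is then a consequence (Prop. 6). For finite optimal cost, a multistage form of (1) identifies the individual vectors from which VI converges to it (Prop. 7).
- **(d)** Suppose that the optimal cost is finite and the pairs $(q_\mu,A_\mu)$ form a compact set. Then a stable optimal policy exists if and only if one policy satisfies (1) for all $M$, and this is also equivalent to geometric convergence of VI from all $c\ge0$ (Prop. 8).

The next example shows that an exact condition for uniqueness cannot depend only on the controls that have zero cost.

**Example 1.1 (A Cascade of Compartments).** Let $x\in\Re^n_+$, $u\in[0,1]^n$, and $\kappa\ge1$. Consider the undiscounted problem with

$$x^i_{k+1}=(1-u^i_k)x^i_k+x_k^{i-1}\quad(x_k^0=0),\qquad g(x,u)=\sum_{i=1}^n(u^i)^\kappa x^i.$$

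For every $\kappa$, the optimal cost is zero, and the only optimal constant policy is $u=0$, which is unstable. Take $n=1$. If $\kappa=1$, then $G(c)=\min\{c,1\}$, and every $c\in[0,1]$ solves Bellman's equation. If $\kappa=2$, then $G(c)=c-c^2/4$ for $c\le2$ and $G(c)=1$ for $c\ge2$. Now $0$ is the only solution, and VI converges to it from every $c\ge0$. We will see that the dividing line is $\kappa>1$ in every dimension.

The positive linear models behind the semilinear framework were studied by Rantzer [Ran22] and by Li and Rantzer [LR24]. Detectability is discussed for a continuous-time version in [GJTR24]. Pates and Rantzer [PR24] treat proper cones with a strictly positive stage cost. The closest recent work is by Al Ahdab and Leth [AL26], on stochastic and risk-sensitive problems on proper cones. They obtain a smallest fixed point without observability, but prove uniqueness and geometric convergence under finite-step observability. The abstract theory of Peng, Stachurski, and Yang [PSY26] assumes that every policy operator is globally stable, which here would make every $A_\mu$ stable. Lins [Lin23] gives exact conditions for analytic order-preserving subhomogeneous maps to have a unique attracting fixed point in the interior of a cone. Our maps need not be smooth, and without observability the optimal cost lies on the boundary. The classical analog of our subject is the Riccati equation with unobservable modes on the unit circle [dSGG86].

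We use several known ideas. The cost perturbation in Section 4.1, and the role of the optimal cost over stabilizing policies, come from Bertsekas [Ber18, Ber19]. States with zero optimal cost are separated out by Bertsekas and Yu [BY16] in stochastic shortest path problems. Convergence of VI from multiples of the optimal cost is due to Yu and Bertsekas [YB15], and our rate estimate follows concavity arguments of Du [Du90] and Rantzer [Ran06]. To our knowledge, the test (1) and the characterizations based on it are new.

Section 2 formulates the problem. Section 3 deals with Bellman's equation, and Section 4 with algorithms. Section 5 determines the complexity of the criteria, and Section 6 discusses stochastic and Markov jump parameters.

### Notation

A prime denotes transposition, $c(i)$ is the $i$th component of $c$, and $[A]_{ji}$ is the entry of $A$ in row $j$ and column $i$. The vector of ones is $\mathbf 1$. For an index set $S$, we write $\mathbf 1_S$ for its indicator vector and $A^S$ for the corresponding principal submatrix. A vector indexed by $S$ is extended by zeros when needed. Strict inequalities between vectors hold in every component. A matrix is *stable* if its spectral radius $\rho$ is less than 1, and the empty matrix counts as stable.

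## 2 Semilinear Problems Over an Infinite Horizon

We use one formulation for deterministic and stochastic problems. The system is

$$x_{k+1}=f(x_k,u_k,w_k),\qquad x_k\in X,\quad u_k\in U(x_k)\ne\emptyset,$$

where $w_k$ takes countably many values, with a distribution that depends on $(x_k,u_k)$. The expected stage cost is $g(x,u)\in[0,\infty)$, and the discount factor is $\alpha\in(0,1]$. A policy $\pi=\{\mu_0,\mu_1,\dots\}$ has cost

$$J_\pi(x_0)=\sum_{k=0}^\infty\alpha^kE\{g(x_k,\mu_k(x_k))\}.$$

The optimal cost is $J^*=\inf_\pi J_\pi$, and the Bellman operator is

$$(TJ)(x)=\inf_{u\in U(x)}\big[g(x,u)+\alpha E\{J(f(x,u,w))\}\big].$$

A cost function is called *finite* if it is finite at every state.

We are given a map $\phi:X\to\Re^n$ whose values span $\Re^n$, and for which

$$\psi(x,u)=\alpha E\{\phi(f(x,u,w))\}$$

converges absolutely. The set $C=\{c\mid c'\phi(x)\ge0\text{ for all }x\in X\}$ is a closed, convex, pointed cone. We require that it have an interior point $e$, which we fix. We write $c\le\bar c$ if $\bar c-c\in C$. When $C=\Re^n_+$, this is the componentwise order.

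**Assumption 2.1 (Closure).** For every $c\in C$ there is a vector $G(c)$ such that

$$G(c)'\phi(x)=\inf_{u\in U(x)}\big[g(x,u)+c'\psi(x,u)\big],\qquad x\in X.\tag{2}$$

By (2), $G$ maps $C$ into $C$ and is monotone and concave. Hence so are its powers. Since $G(0)\ge0$, concavity gives

$$G(tc)\ge tG(c)\quad(0\le t\le1),\qquad G(sc)\le sG(c)\quad(s\ge1).\tag{3}$$

We call $c\in C$ a *solution* if $c=G(c)$, a *subsolution* if $c\le G(c)$, and a *supersolution* if $c\ge G(c)$. The subsolutions form a convex set that contains $0$. Starting from a subsolution, VI generates a nondecreasing sequence of subsolutions.

Propositions 1 and 5 need only closure. The matrix tests need the following stronger assumption.

**Assumption 2.2 (Positive Semilinear Structure).** We have $C=\Re^n_+$, and there is a set $\widehat{\mathcal M}$ of stationary policies such that:

- **(a)** Each $\mu\in\widehat{\mathcal M}$ has a vector $q_\mu\ge0$ and a matrix $A_\mu\ge0$ with $g(x,\mu(x))=q_\mu'\phi(x)$ and $\psi(x,\mu(x))=A_\mu\phi(x)$ for all $x$.
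- **(b)** For each $c\ge0$, some $\mu\in\widehat{\mathcal M}$ attains the infimum in (2) for all $x$.

The discount factor is absorbed in $A_\mu$. With $G_\mu(c)=q_\mu+A_\mu'c$, we have $G(c)\le G_\mu(c)$ for all $\mu\in\widehat{\mathcal M}$. Equality holds for at least one $\mu$, which we say *attains at* $c$. We call $\mu$ stable if $A_\mu$ is stable. The cost $J_\mu$ is finite exactly when $c_\mu=\sum_{k\ge0}(A_\mu')^kq_\mu$ converges, and then $J_\mu=c_\mu'\phi$.

**Example 2.1 (The Model of Li and Bertsekas).** Take $\phi(x)=x$. Parts (a) and (c) of [LB25, Assumption 2.1] imply Assumption 2.2, even with their continuity requirement deleted. Their parts (b) and (d) are stabilizability and observability, which we do not assume.

**Example 2.2 (Semilinear Families).** Call a family of nonnegative pairs $(q_\mu,A_\mu)$ *semilinear* if, for each $c\ge0$, the vectors $q_\mu+A_\mu'c$ have a least element. Such a family defines an undiscounted problem on $\Re^n_+$ with control $\mu$, system $x_{k+1}=A_\mu x_k$, and stage cost $q_\mu'x_k$. It satisfies Assumption 2.2 with the constant policies. Our results therefore apply to every semilinear family.

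## 3 Solutions of Bellman's Equation and Optimal Policies

For $b\in C$, let $F(b)=\{c\in C\mid c\le sb\text{ for some }s>0\}$ be the face of $C$ generated by $b$; see Appendix A. Throughout the paper we write

$$c_k=G^k(0),\qquad F=F(c_n).$$

### 3.1 Linearity of the Optimal Cost

The first lemma takes the place of a continuity assumption. A similar device, with kernels in place of faces, is used for singular Riccati equations in [FN12].

**Lemma 1.** *Let Assumption 2.1 hold. If $b$ is a subsolution and $\{G^k(b)\}$ is bounded, then $G^k(b)$ converges to a solution.*

*Proof.* The vectors $b_k=G^k(b)$ increase to a limit $\bar b$. The faces $F(b_k)$ are nested, so they equal some $F(b_m)$ for all $k\ge m$. The vectors $\bar b-b_k$ lie in this face and tend to zero. Hence $\bar b-b_k\le\epsilon_kb_m\le\epsilon_k\bar b$ for some $\epsilon_k\to0$. By (3) and monotonicity, for large $k$,

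$$(1-\epsilon_k)G(\bar b)\le b_{k+1}\le G(\bar b).$$

In the limit, $\bar b=G(\bar b)$. ∎

**Proposition 1.** *Let Assumption 2.1 hold.*

- **(a)** *$G$ maps $F$ into $F$, and $F(c_k)=F$ for all $k\ge n$.*
- **(b)** *$J^*$ is finite if and only if $\{c_k\}$ is bounded, and if and only if a solution exists. In that case $c^*=\lim_k c_k$ belongs to $F$, it is the least solution, and $J^*=(c^*)'\phi$.*
- **(c)** *Let $J^*$ be finite, and choose $\beta\in(0,1)$ with $\beta c^*\le c_n$. If $0\le c\le sc^*$ with $s\ge1$, then*

$$-(1-\beta)^{\lfloor k/n\rfloor}c^*\le G^k(c)-c^*\le(s-1)(1-\beta)^{\lfloor k/n\rfloor}c^*.$$

*In particular, $c^*$ is then the only solution in $F$, and it dominates every subsolution in $F$.*

*Proof.* (a) The faces $F(c_k)$ are nested, and each strict inclusion raises the dimension. So $F(c_j)=F(c_{j+1})$ for some $j\le n$. If $0\le c\le tc_j$ with $t\ge1$, then $G(c)\le tc_{j+1}$ by (3). Thus $F(c_j)$ is invariant under $G$ and contains all the $c_k$, which proves (a).

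(b) Since $c_k'\phi\le J^*$, finiteness of $J^*$ makes $\{c_k\}$ bounded. If $\{c_k\}$ is bounded, its limit $c^*$ is a solution by Lemma 1, and lies in the closed set $F$. Any solution $c$ satisfies $J^*\le c'\phi$ (Appendix A), so its existence makes $J^*$ finite. Taking $c=c^*$ and using $c_k'\phi\le J^*$, we obtain $J^*=(c^*)'\phi$. It follows that $c^*$ is the least solution.

(c) For $0\le t\le1$, concavity of $G^n$ gives

$$G^n(tc^*)\ge tc^*+(1-t)c_n\ge\big(1-(1-\beta)(1-t)\big)c^*.$$

For $s\ge1$ it gives $c^*\ge s^{-1}G^n(sc^*)+(1-s^{-1})c_n$, so

$$G^n(sc^*)\le\big(1+(1-\beta)(s-1)\big)c^*.$$

We iterate these bounds $\lfloor k/n\rfloor$ times. The remaining steps preserve them, because $G$ maps each interval $[tc^*,sc^*]$ into itself by (3). Finally, a subsolution $c\in F$ satisfies $c\le G^k(c)\to c^*$, with equality if $c$ is a solution. ∎

For the rest of this section, let Assumption 2.2 hold. Define

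$$Z=\{i\mid c_n(i)=0\},\qquad Y=\{i\mid c_n(i)>0\}.$$

Then $F$ consists of the nonnegative vectors that vanish on $Z$. By Prop. 1(a), the observability assumption of [LB25] is equivalent to $Z=\emptyset$. The *exposure* of a policy $\mu\in\widehat{\mathcal M}$ is the vector

$$\ell_\mu(i)=q_\mu(i)+\sum_{j\in Y}[A_\mu]_{ji},\qquad i\in Z.$$

We call $\mu$ *silent* if $\ell_\mu=0$.

**Proposition 2.** *Let Assumption 2.2 hold. Then $J^*$ is finite if and only if $A_\mu^Y$ is stable for some silent $\mu$. In that case $\widehat{\mathcal M}$ contains an optimal policy. Every optimal $\mu\in\widehat{\mathcal M}$ is then silent with $A_\mu^Y$ stable, so it is stable if and only if $A_\mu^Z$ is stable.*

*Proof.* If $\mu$ is silent, then $q_\mu$ is supported in $Y$. Moreover, $A_\mu'$ preserves the vectors supported in $Y$ and acts on them as $(A_\mu^Y)'$. Stability of $A_\mu^Y$ therefore makes $J_\mu$, and hence $J^*$, finite.

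Conversely, let $J^*$ be finite. A policy $\mu\in\widehat{\mathcal M}$ is optimal exactly when $G_\mu(c^*)=c^*$ (Appendix A), and one exists by Assumption 2.2(b). Since $c^*$ is zero on $Z$ and positive on $Y$, the components of this equation in $Z$ show that $\mu$ is silent. Also,

$$c^*=G_\mu^n(0)+(A_\mu')^nc^*\ge\beta c^*+(A_\mu')^nc^*.$$

Restricted to $Y$, this shows that $A_\mu^Y$ is stable. The last assertion holds because the matrix of a silent policy is block triangular. ∎

### 3.2 A Stability Test with Diagonal Penalties

For $S\subset Z$ and $M>0$, let

$$B_\mu^S(M)=A_\mu^S+M\operatorname{diag}\big(\ell_\mu(i),\ i\in S\big).$$

We say that $S$ is *weakly detectable* if for every $M>0$ there is a $\mu\in\widehat{\mathcal M}$ for which $B_\mu^S(M)$ is stable. This property is inherited by subsets. The problem is weakly detectable if $Z$ is, in agreement with (1). The test does not require knowledge of $c^*$.

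The next lemma converts an additive cost into a perturbation of the system matrix.

**Lemma 2.** *Let $(r_\mu,D_\mu)$ be a semilinear family whose only subsolution is $0$. Then for every $M>0$ there is a $\mu$ such that $D_\mu+M\operatorname{diag}(r_\mu)$ is stable.*

*Proof.* Let $H(d)=\min_\mu[r_\mu+D_\mu'd]$, and for $\delta>0$ let

$$P_\delta=\{d\ge0\mid d\le H(d)+\delta\mathbf 1\}.$$

These sets are defined by linear inequalities, so they are closed and convex. They decrease to $\{0\}$ as $\delta\downarrow0$. By compactness, some $P_\delta$ misses the sphere $\|d\|_\infty=1/M$. Since this $P_\delta$ is convex and contains $0$, all of its elements satisfy $d\le\mathbf 1/M$.

The sequence $y_0=0$, $y_{k+1}=H(y_k)+\delta\mathbf 1$ is nondecreasing. It therefore lies in $P_\delta$ and converges. Choose $k\ge1$ with $y_{k+1}-y_k<\delta\mathbf 1$. Then $y=y_k$ satisfies $0<y\le\mathbf 1/M$ and $H(y)<y$. If $\mu$ attains at $y$, then

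$$\big(D_\mu+M\operatorname{diag}(r_\mu)\big)'y\le D_\mu'y+r_\mu=H(y)<y,$$

which proves stability. ∎

**Proposition 3.** *Let Assumption 2.2 hold. A set $S\subset Z$ is weakly detectable if and only if every subsolution that vanishes on $Z\setminus S$ also vanishes on $S$.*

*Proof.* Suppose that a subsolution $c$ vanishes on $Z\setminus S$ and has a nonzero restriction $d$ to $S$. Let $K=\max\{1,\|c\|_\infty\}$. For every $\mu\in\widehat{\mathcal M}$, the inequality $c\le G_\mu(c)$ gives

$$d(i)\le K\ell_\mu(i)+\big((A_\mu^S)'d\big)(i),\qquad i\in S.$$

Take $M=K/\min\{d(i)\mid d(i)>0\}$. Then $d\le B_\mu^S(M)'d$, since the components with $d(i)=0$ satisfy this trivially. Thus no $B_\mu^S(M)$ is stable, and $S$ is not weakly detectable.

Conversely, suppose that $S$ is not weakly detectable. For $d\ge0$ indexed by $S$, the restriction of $G_\mu(\mathbf 1_Y+d)$ to $S$ is $\ell_\mu|_S+(A_\mu^S)'d$. Hence the pairs $(\ell_\mu|_S,A_\mu^S)$ form a semilinear family, whose mapping is

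$$H_S(d)=G(\mathbf 1_Y+d)\big|_S.\tag{4}$$

By Lemma 2, there is a nonzero $d\ge0$ with $d\le H_S(d)$. Choose $t\in(0,1]$ with $t\mathbf 1_Y\le c_n$, and let $c=c_n+td$. For $i\notin S$,

$$G(c)(i)\ge c_{n+1}(i)\ge c_n(i)=c(i).$$

For $i\in S$, we use $c\ge t(\mathbf 1_Y+d)$ and (3) to obtain

$$G(c)(i)\ge tH_S(d)(i)\ge td(i)=c(i).$$

So $c$ is a subsolution that vanishes on $Z\setminus S$ but not on $S$. ∎

### 3.3 Uniqueness of the Solution

We can now give the exact form of [LB25, Prop. 1]. For $\mu\in\widehat{\mathcal M}$, let

$$S_\mu=\{i\in Z\mid\text{the $i$th row of }A_\mu^k\text{ is bounded in }k\}.$$

These are the unobservable components that $\mu$ keeps bounded, in the discounted mean, from every initial state.

**Proposition 4 (Uniqueness).** *Let Assumption 2.2 hold. The equation $c=G(c)$ has exactly one solution in $\Re^n_+$ if and only if $J^*$ is finite and $S_\mu$ is weakly detectable for every $\mu\in\widehat{\mathcal M}$ with finite cost. In particular, if some policy in $\widehat{\mathcal M}$ is stable, the solution is unique if and only if the problem is weakly detectable.*

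*Proof.* By Prop. 1(b), we may assume that $J^*$ is finite.

Let $c\ne c^*$ be a solution. By Prop. 1(c), $c$ does not vanish on $Z$. If $\mu$ attains at $c$, then

$$c=G_\mu^k(0)+(A_\mu')^kc\qquad\text{for all }k.$$

Both terms are nonnegative, so both are bounded. Hence $J_\mu$ is finite, and the $i$th row of $A_\mu^k$ is bounded whenever $c(i)>0$. Thus $c$ vanishes on $Z\setminus S_\mu$ but not on $S_\mu$. By Prop. 3, $S_\mu$ is not weakly detectable.

Conversely, suppose that $J_\mu$ is finite and $S_\mu$ is not weakly detectable. Proposition 3 provides a subsolution $c$ whose restriction $d$ to $Z$ is nonzero and supported in $S_\mu$. Since $c_\mu\ge c^*$ is positive on $Y$, we have $c\le sc_\mu+d$ for some $s\ge1$. Therefore

$$G^k(c)\le G_\mu^k(sc_\mu+d)\le sc_\mu+(A_\mu')^kd,$$

and the right side is bounded. By Lemma 1, $G^k(c)$ increases to a solution. This solution dominates $c$, so it differs from $c^*$.

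Finally, a stable policy has finite cost and satisfies $S_\mu=Z$. ∎

Let us return to Example 1.1. Here $Z=\{1,\dots,n\}$, and the policy $u=\mathbf 1$ is stable. The penalized matrix is triangular, with diagonal entries $1-u^i+M(u^i)^\kappa$. So the solution is unique if and only if $\kappa>1$. In that case the test is passed by $u=\epsilon\mathbf 1$ for small $\epsilon$. From the first unit vector, this policy costs at least $\epsilon^{\kappa-n}$, which is unbounded as $\epsilon\downarrow0$ when $n>\kappa$. Thus the policies that certify uniqueness may be very far from optimal.

## 4 Convergence of Value and Policy Iteration

Uniqueness does not imply convergence of VI. The system $x_{k+1}=2x_k$ with zero cost has $G(c)=2c$, so the solution is unique, yet VI diverges from every $c>0$. In this section we identify what more is needed.

### 4.1 Convergence from All Initial Vectors

We say that a policy $\pi$ is *stabilizing from* $x_0$ if both $J_\pi(x_0)$ and $\sum_k\alpha^kE\{e'\phi(x_k)\}$ are finite. Let $\hat J(x_0)$ be the infimum of $J_\pi(x_0)$ over such policies. The problem is *stabilizable* if $\hat J$ is finite. We also fix a vector $z$ with $z'c>0$ for all nonzero $c\in C$.

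**Proposition 5.** *Under Assumption 2.1, the following are equivalent.*

- **(i)** *$G^k(c)$ converges to the same limit for all $c\in C$.*
- **(ii)** *$J^*$ is finite, and every subsolution belongs to $F$.*
- **(iii)** *$J^*$ is finite, and $c^*$ maximizes $z'c$ over all subsolutions.*
- **(iv)** *$J^*$ is finite and equal to $\hat J$.*
- **(v)** *The problem is stabilizable and has exactly one solution.*

*When they hold, $T^kJ\to J^*$ pointwise for every function $J$, linear or not, that satisfies $0\le J\le s\,e'\phi$ for some $s$.*

For stabilizable problems, the relation between (i), (iv), and (v) follows the pattern of [Ber18, Ber19]. Our main use of the proposition is condition (ii), which involves no stabilizability and connects with Prop. 3.

*Proof.* We prove that (i)–(iv) are equivalent, and then bring in (v).

(i)⇒(ii). The sequence $\{c_k\}$ converges, so $J^*$ is finite and the common limit is $c^*$. A subsolution satisfies $c\le G^k(c)\to c^*$, so it lies in $F$.

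(ii)⇒(iii). By Prop. 1(c), $c^*$ dominates every subsolution.

(iii)⇒(iv). For $\delta\ge0$, let $P_\delta=\{c\in C\mid c\le G(c)+\delta e\}$. By (2), these sets are closed and convex. They contain $0$ and decrease to $P_0$, which is bounded by (iii). By compactness, a large sphere that misses $P_0$ also misses $P_\delta$ for small $\delta$. For such $\delta$, the set $P_\delta$ is bounded.

The problem with stage cost $g+\delta e'\phi$ satisfies Assumption 2.1 with the mapping $G+\delta e$, and its VI iterates from $0$ lie in $P_\delta$. By Prop. 1(b), its optimal cost is $(c^\delta)'\phi$, where

$$c^\delta=G(c^\delta)+\delta e.\tag{5}$$

As $\delta\downarrow0$, the vectors $c^\delta$ decrease to an element of $P_0$ that dominates $c^*$. By (iii), this element is $c^*$. A policy with finite perturbed cost from $x$ is stabilizing from $x$. Hence $J^*\le\hat J\le(c^\delta)'\phi$, and (iv) follows.

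(iv)⇒(i). If $0\le J\le s\,e'\phi$ and $\pi$ is stabilizing from $x$, then

$$c_k'\phi(x)\le(T^kJ)(x)\le J_\pi(x)+s\alpha^kE\{e'\phi(x_k)\}.\tag{6}$$

The last term tends to zero. Letting $k\to\infty$ and taking the infimum over $\pi$, we obtain $(T^kJ)(x)\to J^*(x)$. This proves the final assertion, and the choice $J=c'\phi$ gives (i).

Conditions (i) and (iv) together imply (v). Conversely, let (v) hold and let $c$ be a subsolution. By (6), $\{G^k(c)\}$ is bounded. By Lemma 1 it increases to a solution, which must be $c^*$. So $c\le c^*$, and (ii) holds. ∎

**Proposition 6 (Global Convergence).** *Under Assumption 2.2, the following are equivalent to each other and to the conditions of Prop. 5.*

- **(i)** *VI converges to the same limit from every $c\ge0$.*
- **(ii)** *The problem is weakly detectable, and $A_\mu^Y$ is stable for some silent $\mu$.*
- **(iii)** *Some policy in $\widehat{\mathcal M}$ is stable, and $c=G(c)$ has exactly one solution in $\Re^n_+$.*

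*Proof.* By Prop. 2, and by Prop. 3 with $S=Z$, condition (ii) is condition (ii) of Prop. 5. It remains to show that the problem is stabilizable exactly when $\widehat{\mathcal M}$ contains a stable policy.

A stable policy is stabilizing from every state, since $\alpha^kE\{\phi(x_k)\}=A_\mu^k\phi(x_0)$. Conversely, stabilizability makes the perturbed optimal cost finite, so (5) has a solution $c^\delta>0$ for each $\delta>0$. A policy that attains at $c^\delta$ satisfies $A_\mu'c^\delta<c^\delta$, and is stable. ∎

### 4.2 Convergence from a Given Initial Vector

When the problem is not weakly detectable, the outcome of VI depends on the initial vector $c\ge0$. By (3), the support of $G(c)$ is determined by the support of $c$. So there are $m\ge n$ and $p\ge1$ such that $G^m(c)$ and $G^{m+p}(c)$ have the same support. Since $G^m(c)\ge c_n$, this support has the form $Y\cup S$ with $S\subset Z$.

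The compositions $G_{\mu_1}\cdots G_{\mu_p}$, with $\mu_1,\dots,\mu_p\in\widehat{\mathcal M}$, define a semilinear family with mapping $G^p$. We call it the *$p$-stage family*. By Prop. 1(a), it has the same sets $Y$ and $Z$.

**Proposition 7.** *Let Assumption 2.2 hold and let $J^*$ be finite. With $m$, $p$, and $S$ as above, $G^k(c)\to c^*$ if and only if $S$ is weakly detectable for the $p$-stage family.*

*Proof.* Let $\bar F=F(G^m(c))$, the set of nonnegative vectors supported in $Y\cup S$. If $\bar F=\{0\}$, then $G^m(c)=c^*=0$ and $S=\emptyset$, so the assertion holds. Assume that $\bar F\ne\{0\}$.

Suppose that $S$ fails the test. By Prop. 3, there is a $b\in\bar F\setminus F$ with $b\le G^p(b)$. After scaling $b$ down, we may assume that $b\le G^m(c)$. Then $G^{m+pk}(c)\ge b$ for all $k$, which rules out convergence to $c^*$.

Suppose that $S$ passes the test. By (3), $G^p$ maps $\bar F$ into itself. Deleting the components outside $Y\cup S$ from the $p$-stage family gives a semilinear family whose mapping is the restriction of $G^p$ to $\bar F$. Its iterates from $0$ are the vectors $c_{pk}$. So its optimal cost vector is $c^*$, its unobservable set is $S$, and its exposures on $S$ are unchanged. Propositions 2 and 6 give $G^{m+pk}(c)\to c^*$. For an optimal $\mu\in\widehat{\mathcal M}$ and $0\le j<p$,

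$$c_{m+pk+j}\le G^{m+pk+j}(c)\le G_\mu^j\big(G^{m+pk}(c)\big).$$

Both bounds tend to $c^*$ as $k\to\infty$. ∎

### 4.3 Stable Optimal Policies and Geometric Convergence

We call the problem *detectable* if $A_\nu^Z$ is stable for some silent policy $\nu$. The diagonal entries of a stable nonnegative matrix are less than 1. Hence detectability means that a single policy satisfies (1) for all $M$. For the same reason, it coincides with weak detectability when $\widehat{\mathcal M}$ is finite.

**Proposition 8.** *Let Assumption 2.2 hold, let $J^*$ be finite, and let $\{(q_\mu,A_\mu)\mid\mu\in\widehat{\mathcal M}\}$ be compact. The following are equivalent.*

- **(i)** *The problem is detectable.*
- **(ii)** *Some optimal policy in $\widehat{\mathcal M}$ is stable.*
- **(iii)** *For every $c\ge0$, $G^k(c)$ converges to $c^*$ at a geometric rate.*

*Proof.* (i)⇒(ii). Let $\nu$ be silent with $A_\nu^Z$ stable, and let $\mu^*\in\widehat{\mathcal M}$ be optimal. Form a matrix $\tilde A$ from the columns of $A_{\mu^*}$ indexed by $Y$ and the columns of $A_\nu$ indexed by $Z$. It is block triangular, and it is stable by Prop. 2. Bounding $G$ by $G_{\mu^*}$ on $Y$ and by $G_\nu$ on $Z$, we obtain

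$$G(c^*+d)\le c^*+\tilde A'd,\qquad d\ge0.$$

The matrix $\tilde A$ need not belong to a policy, so we use a limiting argument. Let $y=(I-\tilde A')^{-1}\mathbf 1>0$, and for $t>0$ let $\mu_t$ attain at $c^*+ty$. Then

$$G_{\mu_t}(c^*)+tA_{\mu_t}'y\le c^*+t(y-\mathbf 1).$$

Since $G_{\mu_t}(c^*)\ge c^*$, it follows that $A_{\mu_t}'y\le y-\mathbf 1$, and that $G_{\mu_t}(c^*)\to c^*$ as $t\downarrow0$. A limit point of $(q_{\mu_t},A_{\mu_t})$ therefore belongs to a policy that is stable and optimal.

(ii)⇒(iii). If $\mu$ is stable and optimal, then

$$c_k\le G^k(c)\le G_\mu^k(c^*+c)=c^*+(A_\mu')^kc.$$

Both bounds converge geometrically, the lower one by Prop. 1(c).

(iii)⇒(i). We may assume that $Z\neq\emptyset$. Choose $\lambda\in(0,1)$ such that $G^k(c^*+\mathbf 1)-c^*=o(\lambda^k)$. We claim that no nonzero $d\ge0$ satisfies $\lambda d\le H_Z(d)$, with $H_Z$ given by (4). Given such a $d$, choose $t\in(0,1]$ with $t\mathbf 1_Y\le c^*$ and $td\le\mathbf 1$. For $0<\tau\le t$,

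$$G(c^*+\tau d)\ge c^*+\tau\lambda d.$$

On $Y$ this follows from monotonicity. On $Z$ it follows from $c^*+\tau d\ge\tau(\mathbf 1_Y+d)$ and (3). By induction, $G^k(c^*+\mathbf 1)\ge c^*+t\lambda^kd$, contrary to the choice of $\lambda$.

The claim allows us to apply Lemma 2 to the pairs $(\ell_\mu/\lambda,A_\mu^Z/\lambda)$. For each $M$ we obtain a policy with $\rho(B_\mu^Z(M))<\lambda$. It satisfies $\rho(A_\mu^Z)<\lambda$ and $\ell_\mu\le\mathbf 1/M$. A limit point as $M\to\infty$ gives a silent policy $\nu$ with $\rho(A_\nu^Z)\le\lambda$. ∎

Compactness cannot simply be omitted. Consider a scalar problem with the pairs $(q,A)=(u^2,(1-u)/2)$, $u\in(0,1]$, together with the pair $(0,2)$. This family is semilinear and has $G(c)\le c/2$, but its only optimal pair is $(0,2)$.

For problems with finite optimal cost, we have obtained the chain

$$\text{observable}\ \Rightarrow\ \text{detectable}\ \Rightarrow\ \text{weakly detectable}\ \Rightarrow\ \text{unique solution}.$$

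None of these implications can be reversed. This is shown, in order, by $G(c)=c/2$, by Example 1.1 with $\kappa=2$, and by $G(c)=2c$.

### 4.4 Policy Iteration, Asynchronous Iteration, and Mathematical Programming

Policy iteration (PI) starts from a supersolution $b_0$, such as the cost vector of a finite-cost policy in $\widehat{\mathcal M}$. Given $b_k$, it selects a policy $\mu^k$ that attains at $b_k$. The classical form sets $b_{k+1}=c_{\mu^k}$. The optimistic form sets $b_{k+1}=G_{\mu^k}^{m_k}(b_k)$ for some $m_k\ge1$.

**Proposition 9.** *Let Assumption 2.2 hold and let $J^*$ be finite.*

- **(a)** *If the problem is weakly detectable, both forms of PI converge to $c^*$, and so does totally asynchronous VI from every $c\ge0$.*
- **(b)** *If $b_0$ vanishes on $Z$, both forms of PI converge geometrically to $c^*$.*
- **(c)** *The vector $c^*$ is the unique optimal solution of the convex program*

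$$\text{maximize }\mathbf 1'c\quad\text{subject to}\quad0\le c\le G(c),\quad c(i)=0\ \ (i\in Z).\tag{7}$$

*Proof.* We compare with VI, as in [LB25]. Let $b$ be a supersolution and let $\mu$ attain at $b$. Then $G_\mu^m(b)$ is nonincreasing in $m$ and dominates $G_\mu^m(0)$. Hence $c_\mu\le G_\mu^m(b)\le G(b)$ for $m\ge1$. Both $v=c_\mu$ and $v=G_\mu^m(b)$ satisfy $G(v)\le G_\mu(v)\le v$, so they are supersolutions and dominate $c^*$. By induction,

$$c^*\le b_k\le G^k(b_0).$$

The assertions on PI now follow from Props. 6 and 1(c).

For asynchronous VI, take $c^\delta$ from (5) and $s\ge1$ with $c\le sc^\delta$. The vector $sc^\delta$ is a supersolution. So the boxes $[c_k,G^k(sc^\delta)]$ are nested, $G$ maps each into the next, and they shrink to $c^*$ by Prop. 6. The asynchronous convergence theorem of Appendix A applies. Part (c) follows from Prop. 1(c). ∎

The constraint on $Z$ in (7) is absent from the program of [LB25]. By Props. 5 and 6, it can be removed exactly when the problem is weakly detectable.

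## 5 Finitely Many Controls and Computational Complexity

Proposition 4 quantifies over policies, and Prop. 7 involves a period that may be large. We now show that both features reflect real computational difficulty. A *finite column switching problem* is given by finite nonempty lists $U^1,\dots,U^n$ of nonnegative rational pairs $(q,a)\in\Re\times\Re^n$, with

$$G(c)(i)=\min_{(q,a)\in U^i}\,[q+a'c].$$

A policy selects one pair from each list; cf. [LB25, Example 2.2].

**Proposition 10.** *For finite column switching problems:*

- **(a)** *In polynomial time one can decide whether $J^*$ is finite, compute $c^*$ if it is, and decide whether VI converges to $c^*$ from all $c\ge0$.*
- **(b)** *Deciding whether there is exactly one solution is coNP-complete, even if all costs are zero.*
- **(c)** *Deciding whether VI converges to $c^*$ from a given vector is PSPACE-hard, even if a stable policy exists.*

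*Proof.* (a) The set $Z$ is found by propagating supports for $n$ steps. Problem (7) is a linear program for which every $c_k$ is feasible. By Prop. 1, it is bounded exactly when $J^*$ is finite, and then it yields $c^*$. By Prop. 3, the problem is weakly detectable exactly when the maximum of $\mathbf 1_Z'c$ over the subsolutions is zero. This is a second linear program.

(b) In view of (a), membership in coNP requires only a certificate for a solution that does not vanish on $Z$. A policy that attains at this solution serves, because the conditions $0\le c=G_\mu(c)\le G(c)$ and $\mathbf 1_Z'c>0$ can be tested by linear programming.

For hardness, take a Boolean formula with variables $v_1,\dots,v_m$ and clauses $K_1,\dots,K_l$. Introduce an unknown $c(\sigma)$ for each literal $\sigma$, and unknowns $y,\zeta_1,\dots,\zeta_m$. Let Bellman's equation be

$$c(\sigma)=\min\{c(\sigma),y\},\qquad y=\min_j\sum_{\sigma\in K_j}c(\sigma),\qquad\zeta_i=2\zeta_i+\min\{c(v_i),c(\bar v_i)\}.$$

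Zero is a solution. A satisfying assignment gives another: set $c(\sigma)=1$ on the true literals and $0$ on the false ones, set $\zeta=0$, and define $y\ge1$ by the second equation.

Conversely, in any nonnegative solution the third equation forces $\zeta=0$ and prevents $c(v_i)$ and $c(\bar v_i)$ from both being positive. If the solution is nonzero, the first equation gives $y>0$. Then every clause contains a literal with $c(\sigma)>0$, and the formula is satisfiable. So the solution is unique exactly when the formula is unsatisfiable.

(c) Consider a Boolean circuit $h:\{0,1\}^m\to\{0,1\}^m$ and an input $v_0$. Deciding whether some iterate $h^k(v_0)$ has first bit 1 is PSPACE-hard, since $h$ can encode one step of a polynomial-space machine.

Represent each wire by its value and its complement, as in [Gol77]. This gives a circuit of AND and OR gates that maps $(v,\bar v)$ to $(h(v),\overline{h(v)})$. Take the AND of each output with the input $\bar v(1)$. Insert copy gates so that the circuit is layered, with depth $L$, and identify its output layer with its input layer. Assign one component of $c$ to each gate. For a gate with inputs $i$ and $j$, let the corresponding component of $G(c)$ be

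$$\min\{1,c(i),c(j)\}\ \text{ for AND},\qquad\min\{1,c(i)+c(j)\}\ \text{ for OR}.$$

A copy gate is an AND gate with $i=j$.

Here $c^*=0$, and selecting the constant 1 at every gate gives $A_\mu=0$. On 0–1 vectors, $G$ evaluates the gates. Start with $(v,\bar v)$ in the input layer and zeros elsewhere. If $v(1)=0$, then after $L$ iterations we obtain the vector of the same form for $h(v)$. If $v(1)=1$, we obtain zero. So VI from the vector for $v_0$ converges to $0$ exactly when some iterate has first bit 1. ∎

## 6 Stochastic and Markov Jump Problems and Certainty Equivalence

The two stochastic models of [LB25] fit Assumption 2.2 directly.

For independent parameters $\theta$ with countably many values, take $\phi(x)=x$, $A_\mu=\alpha E\{A_\mu^\theta\}$, and $q_\mu=E\{q_\mu^\theta\}$. Only parts (a) and (c) of [LB25, Assumption 5.1] are needed.

For a Markov chain on $\{1,\dots,r\}$ with transition probabilities $p_{\theta w}$, the state is $(x,\theta)$. Let $\phi(x,\theta)$ have $r$ blocks, with $x$ in block $\theta$ and zeros elsewhere. Block $(w,\theta)$ of $A_\mu$ is then $\alpha p_{\theta w}A_\mu^{\theta w}$, and block $\theta$ of $q_\mu$ is $\sum_wp_{\theta w}q_\mu^{\theta w}$. Only parts (a), (c), and (e) of [LB25, Assumption 6.1] are needed.

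Thus Sections 3 and 4 apply to both models. Certainty equivalence also holds without stabilizability or observability.

**Proposition 11 (Certainty Equivalence).** *Let Assumption 2.2 hold, and let $\bar J^*$ be the optimal cost of the deterministic problem that Example 2.2 associates with the pairs $(q_\mu,A_\mu)$. Then $J^*$ is finite if and only if $\bar J^*$ is. In that case $J^*(x)=\bar J^*(\phi(x))$ for all $x$, and $\mu\in\widehat{\mathcal M}$ is optimal if and only if the constant policy $\mu$ is optimal for the deterministic problem.*

*Proof.* The two problems have the same mappings $G$ and $G_\mu$. By Prop. 1(b), $G$ determines both the finiteness of the optimal cost and the vector $c^*$. In each problem, $\mu$ is optimal exactly when $G_\mu(c^*)=c^*$. ∎

## 7 Concluding Remarks

We have replaced the stabilizability and observability assumptions of positive semilinear DP by necessary and sufficient conditions. Finiteness of the optimal cost is enough for its linearity and for certainty equivalence. Uniqueness and convergence depend on whether the unobservable components can be stabilized when their exposure is penalized arbitrarily heavily.

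The matrix test is specific to the positive orthant. On other cones, our exact criterion for global convergence is the convex condition (ii) of Prop. 5, and we have not obtained a matrix form of it. We have also not described the optimal cost when it is infinite at some states.

## Appendix A: Background Results

**Nonnegative cost DP** ([BS78]; see also [LB25, Appendix A]). We have $J^*=TJ^*$, and $J^*\le J$ for every $J\ge0$ with $TJ\le J$. A stationary policy is optimal if and only if it attains the infimum in $(TJ^*)(x)$ for all $x$.

**Cones.** Since $\phi(X)$ spans $\Re^n$, a sequence of vectors $b_k$ is bounded, or convergent, exactly when $b_k'\phi(x)$ is so for every $x$. In particular, bounded monotone sequences converge.

For $b\in C$, the span of $F(b)$ is $V=F(b)-F(b)$, and $F(b)=C\cap V$. So $F(b)$ is closed, and nested faces of equal dimension coincide. The quantity $\inf\{s\ge0\mid-sb\le v\le sb\}$ is a norm on $V$. Hence, if $v_k\to0$ in $V$, then $v_k\le\epsilon_kb$ for some $\epsilon_k\to0$.

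**Nonnegative matrices.** Let $A\ge0$. If $A'y<y$ for some $y>0$, then $A$ is stable. If $A'd\ge d$ for some nonzero $d\ge0$, then $A$ is not stable. The spectral radius is continuous and nondecreasing in the entries of $A$, and it is at least that of any principal submatrix.

**Asynchronous convergence theorem** [Ber83]. Suppose that a nested sequence of boxes shrinks to a fixed point of $G$, and that $G$ maps each box into the next. Consider an iteration that starts in the first box and updates each component infinitely often, using past values whose time indices tend to infinity. This totally asynchronous iteration converges to the fixed point.
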